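# Exact Convergence Criteria for Hierarchical Overlapping Coordination under Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical overlapping coordination (HOC) solves a design problem by passing repeatedly through several decompositions. For differentiable convex objectives and linear equality and inequality constraints, Park, Michelena, Kulkarni and Papalambros gave a rank condition on two decompositions that is sufficient for every accumulation point to be optimal. This article gives a rank condition that is necessary and sufficient for that guarantee to hold for all such objectives and all right-hand sides. One Gaussian elimination and a graph search decide it. For a prescribed right-hand side we also give the exact condition, and show that checking it is coNP-complete. When it holds for two decompositions, the error after $t\ge2$ steps is at most $2LD^2/(t+2)$, provided the gradient is $L$-Lipschitz and the feasible set has diameter $D$. For any number of cyclically visited decompositions, the same condition is equivalent to global linear convergence on all smooth strongly convex objectives.

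**Keywords:** decomposition methods, hierarchical coordination, block coordinate descent, coupled constraints, convergence rates

## 1. Introduction

Large engineering design models are seldom optimized in one piece. Fixing a few linking variables often splits a model into independent subproblems, and the same model can usually be split in several ways. Hierarchical overlapping coordination (HOC) solves the subproblems of one decomposition, reads off the linking variables of the next, and repeats. It needs no master problem, but it may stop at a design that is not optimal.

We consider design problems of the form

$$\text{Min}_x\ f(x)\quad\text{subject to}\quad A^Ix\le c^I,\quad A^Ex=c^E. \tag{1.1}$$

Throughout, the feasible set $P$ is nonempty, and an *objective* is a convex differentiable function $f:\mathbb R^n\to\mathbb R$ that attains its minimum on $P$.

HOC is due to Macko and Haimes [15], and its convergence was studied further by Shima and Haimes [22]. Park, Michelena, Kulkarni and Papalambros [19, Corollary 4.3] obtained the following test for two decompositions. Append to a row basis of the constraint matrix the coordinate vectors of both sets of linking variables. If the result has full row rank, then every accumulation point of HOC solves (1.1). A sufficient condition of the same kind for nonlinear constraints appears in [16]. The test is cheap and involves neither $f$ nor the right-hand side. However, it fails as soon as one linking variable is bounded on $P$, and its failure says nothing about HOC.

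This article establishes the following results.

1. For two decompositions, accumulation points are optimal for all objectives and right-hand sides **if and only if** the inequalities can be divided into two groups that satisfy a rank identity. The test takes polynomial time (Theorem 3.3). No weaker hypothesis on the matrices can give the conclusion of [19].
2. For two decompositions and a prescribed right-hand side, the exact condition concerns the faces of $P$. It forces a global exchange property (Theorem 3.1). For bounded $P$ and a Lipschitz gradient, this gives an $O(1/t)$ bound that involves no condition number of the constraints (Theorem 3.2).
3. For any number of decompositions, each visited at bounded intervals, the face condition is equivalent to global linear convergence on smooth strongly convex objectives (Theorem 4.4). No nondegeneracy is assumed.
4. Checking the exact condition is coNP-complete if the right-hand side is prescribed, or if the number of decompositions is part of the input (Theorem 5.1).

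HOC is a block descent method with overlapping blocks and coupled constraints, and the closest later work uses that language. For equality constraints alone, Necoara and Takáč [17] showed that a null space spanning condition is necessary and sufficient for randomized descent. Rates for alternating or cyclic minimization over product sets are given by Beck [2] and Luo and Tseng [14]. Tseng and Yun [23] allow linear coupling, but select blocks using the gradient. Subspace correction theory [1, 10] derives rates from an assumed stable splitting of feasible displacements.

For one equality with bounds, Lucidi et al. [13] proved convergence of a cyclic proximal method. Linear rates are known for an almost cyclic method whose blocks depend on the iterate [4, 12]. In the present setting the polyhedron is arbitrary, the blocks and their order are prescribed, and the required splitting is derived from a necessary condition.

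## 2. HOC on a polyhedron

We write $(B;B')$ for $B$ stacked on $B'$, and $\mathrm{RS}$ and $\mathrm{NS}$ for row space and null space. Put $A=(A^I;A^E)$. Norms are Euclidean. The optimal value of (1.1) is $f^*$ and its solution set is $X^*$.

### 2.1. The algorithm

Suppose that $k$ decompositions are given. Let $H_j$ be the matrix that extracts the linking variables of the $j$-th one, and put $V_j=\mathrm{NS}(H_j)$. The steps available to this decomposition at $x\in P$ form the set

$$S_j(x)=\{d\in V_j : x+d\in P\}.$$

A *run* of HOC is a sequence with $x^0\in P$ in which $x^t$ is any solution of

$$\text{Min}_x\ f(x)\quad\text{subject to}\quad x\in P,\quad H_{j(t)}x=H_{j(t)}x^{t-1}. \tag{2.1}$$

We assume that, for some integer $\tau$, every index occurs among any $\tau$ consecutive values of $j(t)$. When $k=2$, the decompositions are called $\alpha$ and $\beta$ and they alternate.

In applications (2.1) separates into independent subproblems. Our sufficiency proofs do not use this structure, and the objective used for necessity is separable in every variable.

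### 2.2. Optimality conditions

For $x\in P$, let $\bar A(x)$ consist of $A^E$ and the rows of $A^I$ active at $x$. Let $T(x)$ be the cone of feasible directions at $x$. Then $x$ solves (1.1) if and only if $\nabla f(x)\cdot d\ge0$ on $T(x)$. It is optimal for the $j$-th decomposition if and only if this inequality holds on $T(x)\cap V_j$, or equivalently on $S_j(x)$.

We call the following requirement the *face condition*:

$$\mathrm{RS}(\bar A(x))=\bigcap_{j=1}^k\mathrm{RS}(\bar A(x);H_j)\qquad\text{for every }x\in P. \tag{F}$$

It imposes the row space condition of [19, Theorem 3.1] on each face. The space $\mathrm{NS}(\bar A(x))$ is the direction space of the smallest face containing $x$. By orthogonal complementation, (F) therefore says that the direction space of every face is spanned by vectors from $V_1\cup\dots\cup V_k$.

### 2.3. Properties of feasible steps

The lemmas of this subsection use standard polyhedral theory [21, Chapter 8] and Hoffman's bound [9]. That bound states that the distance from a point to the solution set of a consistent linear system is at most a constant times the largest constraint violation at the point. The constant depends only on the coefficient matrix.

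**Lemma 2.1.** *There is $\kappa\ge1$, depending only on $A^I$, $A^E$ and the $H_j$, such that the following hold for all $x,x'\in P$.*

1. *For each $d\in S_j(x)$ there is $d'\in S_j(x')$ with $\|d'-d\|\le\kappa\|x'-x\|$.*
2. *Each $v\in\sum_jS_j(x)$ can be written as $\sum_jd_j$ with $d_j\in S_j(x)$ and $\sum_j\|d_j\|\le\kappa\|v\|$.*

**Proof:** The system defining $S_j(x')$ has the solution $0$, and $d$ violates it by at most $\|A^I(x'-x)\|$. The system $d_j\in S_j(x)$, $\sum_jd_j=v$ is consistent, and the zero vector violates it by at most $\|v\|$. Apply Hoffman's bound to both. □

**Lemma 2.2.** *The following conditions are equivalent.*

1. *Condition* (F) *holds.*
2. *$T(x)=\sum_j(T(x)\cap V_j)$ for every $x\in P$.*
3. *There is $\theta\in(0,1]$ such that $\theta(y-x)\in\sum_jS_j(x)$ for all $x,y\in P$.*

**Proof:** (3) ⇒ (2): The vectors $y-x$, $y\in P$, generate $T(x)$.

(2) ⇒ (1): Write $d\in\mathrm{NS}(\bar A(x))$ as $\sum_jd_j$ with $d_j\in T(x)\cap V_j$. An active row is nonpositive on each $d_j$ and vanishes on their sum. Hence every $d_j$ lies in $\mathrm{NS}(\bar A(x))$.

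(1) ⇒ (3): Let $K$ be either a cone $T(x)$ or the recession cone of $P$, and let $\Lambda$ be its lineality space. Then $K$ is the sum of $\Lambda$ and its faces of the form $\Lambda+\mathbb R_+r$, $r\notin\Lambda$. Each of the spaces $\Lambda$ and $\Lambda+\mathbb Rr$ is the direction space of a face of $P$. For $T(x)$ these are faces through $x$. For the recession cone they are, modulo $\mathrm{NS}(A)$, vertices and unbounded edges.

By (F), $\Lambda$ is spanned by vectors from $\bigcup_jV_j$. Moreover, $\Lambda+\mathbb Rr$ contains such a vector outside $\Lambda$, and this vector or its negative can replace $r$. Thus $K=\sum_j(K\cap V_j)$.

Now write $P=\operatorname{conv}\{v_1,\dots,v_m\}+K$, where $K$ is the recession cone. The splitting of the cones $T(v_a)$ gives $\theta\in(0,1]$ with $\theta(v_b-v_a)\in\sum_jS_j(v_a)$ for all $a,b$. By averaging, any $u,v$ in the convex hull satisfy $\theta(v-u)=\sum_jd_j$ with $d_j\in S_j(u)$.

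Finally, write $x=u+\sum_jr_j$ and $y=v+\sum_jr'_j$ with $r_j,r'_j\in K\cap V_j$. The vectors $d_j+\theta(r'_j-r_j)$ lie in $S_j(x)$ and sum to $\theta(y-x)$. □

Part (2) is the polar form of the cone condition in [19, Theorem 4.1], required at every feasible point. Its failure produces a false solution.

**Lemma 2.3.** *If* (F) *fails, then for some objective $f(x)=\frac12\|x-z\|^2$, HOC has a constant run at a nonoptimal point.*

**Proof:** At some $\bar x\in P$, the polyhedral cone $\sum_j(T(\bar x)\cap V_j)$ is a proper subset of $T(\bar x)$. Choose a linear form $w$ that is nonnegative on the smaller cone and negative somewhere on the larger one. Put $z=\bar x-w$. Then $\nabla f(\bar x)=w$, so $\bar x$ is optimal for every decomposition but not for (1.1). □

## 3. Conditions for convergence with two decompositions

The proof of Lemma 2.2 gives no control over $\theta$. For two decompositions, we show that one can always take $\theta=1$. In other words, any two feasible designs are opposite corners of a feasible parallelogram with sides in $V_\alpha$ and $V_\beta$.

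**Theorem 3.1.** *For two decompositions,* (F) *holds if and only if*

$$y-x\in S_\alpha(x)+S_\beta(x)\qquad\text{for all }x,y\in P. \tag{3.1}$$

**Proof:** By Lemma 2.2, (3.1) implies (F). Assume (F), and fix $x,y\in P$. The set $S_\alpha(x)+S_\beta(x)$ is a nonempty polyhedron. By separation, it suffices to prove $w\cdot(y-x)\le\sigma_\alpha+\sigma_\beta$ whenever both numbers $\sigma_j=\sup\{w\cdot d:d\in S_j(x)\}$ are finite.

Put $u=H_\alpha(y-x)$ and $v=H_\beta(y-x)$. For $p\in\mathbb R^2$ define

$$\phi(p)=\sup\{w\cdot(z-x): z\in P,\ H_\alpha(z-x)=p_1u,\ H_\beta(z-x)=p_2v\}.$$

This linear program is feasible for $p$ in a polyhedron $\Omega$ containing $(0,0)$ and $(1,1)$. We have $\phi(0,0)\le\sigma_\alpha<\infty$. By linear programming duality, the supremum is finite and attained throughout $\Omega$, where $\phi$ is the minimum of finitely many distinct affine functions.

Let $p$ and $p+(a,b)$ lie in $\Omega$, with maximizers $z$ and $z'$. By Lemma 2.2, $\theta(z'-z)=d_\alpha+d_\beta$ with $d_j\in S_j(z)$. Since $H_\alpha d_\alpha=0$ and $H_\beta d_\beta=0$, we get $H_\alpha d_\beta=\theta au$ and $H_\beta d_\alpha=\theta bv$. The points $z+d_\beta$ and $z+d_\alpha$ therefore show that $p+(\theta a,0)$ and $p+(0,\theta b)$ lie in $\Omega$, and that

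$$\theta\,[\phi(p+(a,b))-\phi(p)]\le\phi(p+(\theta a,0))+\phi(p+(0,\theta b))-2\phi(p). \tag{3.2}$$

Let $s$ be the largest number in $[0,1]$ with $(s,0)\in\Omega$. Applying the last paragraph to $(s,0)$ and $(1,1)$ gives $(s+\theta(1-s),0)\in\Omega$, so $s=1$. Likewise $(0,1)\in\Omega$. Hence $\Omega$ contains the unit square.

The square is covered by the two-dimensional polygons on which the individual affine functions attain the minimum. Suppose that one of these polygons has an edge with direction $(a,b)$, where $ab\ne0$. A point $p$ in the relative interior of this edge is interior to the square. Apply (3.2) to small multiples of $\pm(a,b)$ and add the results. Because $\phi$ is affine along the edge, its directional derivatives satisfy

$$0\le[\phi'(p;(a,0))+\phi'(p;(-a,0))]+[\phi'(p;(0,b))+\phi'(p;(0,-b))].$$

For any vector $e$,

$$\phi'(p;e)+\phi'(p;-e)=\min_g g\cdot e-\max_g g\cdot e\le0,$$

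where $g$ ranges over the gradients of the affine functions that are minimal at $p$. These gradients must therefore agree in both coordinates. So just one function is minimal at $p$, and it remains minimal near $p$. This contradicts the choice of $p$ on an edge.

All the polygons are consequently rectangles with sides parallel to the axes. Extending their sides cuts the square into a grid, and $\phi$ is affine on each cell. The alternating sum of $\phi$ over the corners of a cell is zero. Summing over the cells gives

$$\phi(0,0)+\phi(1,1)=\phi(1,0)+\phi(0,1).$$

The left side is at least $w\cdot(y-x)$, and the right side is at most $\sigma_\beta+\sigma_\alpha$. □

After a step of HOC, one side of the parallelogram offers no descent. All the first-order improvement toward a solution is then available to the next step.

**Theorem 3.2.** *For two decompositions and a given $P$, condition* (F) *holds if and only if, for every objective, every accumulation point of every run solves* (1.1). *Under* (F), *the errors $\Delta_t=f(x^t)-f^*$ have the following properties.*

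1. *If $f$ is linear, then $\Delta_2=0$.*
2. *If $\nabla f$ is $L$-Lipschitz on $P$ and $R=\min\{\operatorname{diam}P,\ \kappa\sup_t\operatorname{dist}(x^t,X^*)\}$ is finite, then*
$$\Delta_t\le\frac{2LR^2}{t+2}\qquad(t\ge2).$$
3. *If $\nabla f$ is $L$-Lipschitz on $P$ and $\Delta_t\ge\frac\mu2\operatorname{dist}(x^t,X^*)^2$ for all $t$, where $L,\mu>0$, then*
$$\Delta_{t+1}\le\Big(1-\min\Big\{\frac12,\frac{\mu}{4L\kappa^2}\Big\}\Big)\Delta_t\qquad(t\ge1).$$

**Proof:** Necessity is Lemma 2.3. Assume (F). For $t\ge1$, let $x^*$ be the solution nearest to $x^t$. Theorem 3.1 and Lemma 2.1 give

$$x^*-x^t=e^t+d^t,\qquad e^t\in S_{j(t)}(x^t),\quad d^t\in S_{j(t+1)}(x^t),$$

with $\|d^t\|\le\kappa\operatorname{dist}(x^t,X^*)$. Also $\|d^t\|\le\operatorname{diam}P$, because $x^t+d^t\in P$. Optimality of step $t$ gives $\nabla f(x^t)\cdot e^t\ge0$. By convexity and the definition of step $t+1$,

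$$\nabla f(x^t)\cdot d^t\le-\Delta_t,\qquad f(x^{t+1})\le f(x^t+\lambda d^t)\quad(0\le\lambda\le1). \tag{3.3}$$

Let $\bar x$ be an accumulation point, and pass to a subsequence on which $x^t\to\bar x$ and $d^t\to\bar d$. The values along the whole run decrease to $f(\bar x)$, so $f(\bar x)\le f(\bar x+\lambda\bar d)$ for $0\le\lambda\le1$. The gradient of a differentiable convex function is continuous. Hence $0\le\nabla f(\bar x)\cdot\bar d\le f^*-f(\bar x)$, and $\bar x$ is a solution.

Part (1) is (3.3) with $t=\lambda=1$. For a Lipschitz gradient, (3.3) yields the recursion familiar from the Frank–Wolfe method [5]:

$$\Delta_{t+1}\le(1-\lambda)\Delta_t+\tfrac12L\lambda^2\|d^t\|^2.$$

Taking $\lambda=1$ gives $\Delta_2\le LR^2/2$. Taking $\lambda=2/(t+2)$ gives, by induction,

$$\Delta_{t+1}\le\frac{2LR^2(t+1)}{(t+2)^2}\le\frac{2LR^2}{t+3}.$$

This proves (2). For (3), use $\|d^t\|^2\le2\kappa^2\Delta_t/\mu$ and $\lambda=\min\{1,\mu/(2L\kappa^2)\}$. □

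Condition (F) may involve exponentially many faces. We now show that requiring it for all right-hand sides reduces it to one matrix computation.

Regard the rows of $A^I$, $H_\alpha$ and $H_\beta$ as a family of vectors in the quotient space $\mathbb R^n/\mathrm{RS}(A^E)$, keeping repeated rows distinct. A *circuit* is a minimal linearly dependent subfamily. Choose any maximal independent subfamily and call its members *basic*. Let $\Gamma$ be the bipartite graph that joins each nonbasic row to the basic rows occurring in its expansion. Put $K_{\alpha\beta}=(A;H_\alpha;H_\beta)$.

**Theorem 3.3 (Main theorem).** *For given $A^I$, $A^E$, $H_\alpha$ and $H_\beta$, the following conditions are equivalent.*

1. *For every feasible right-hand side and every objective, every accumulation point of every run solves* (1.1).
2. *No circuit contains both a row of $H_\alpha$ and a row of $H_\beta$.*
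3. *No path in $\Gamma$ joins a row of $H_\alpha$ to a row of $H_\beta$.*
4. *The rows of $A^I$ can be partitioned into possibly empty matrices $A^I_\alpha$ and $A^I_\beta$ such that*
$$\operatorname{rank}\begin{pmatrix}A^E\\A^I_\alpha\\H_\alpha\end{pmatrix}+\operatorname{rank}\begin{pmatrix}A^E\\A^I_\beta\\H_\beta\end{pmatrix}=\operatorname{rank}A^E+\operatorname{rank}K_{\alpha\beta}. \tag{3.4}$$

*When they hold,* (F) *and the conclusions of Theorem* 3.2 *hold for every feasible right-hand side.*

**Proof:** (1) ⇒ (2): Suppose that a circuit meets both $H_\alpha$ and $H_\beta$. Set $c^E=0$. Set $c^I_i=0$ for the inequality rows in the circuit and $c^I_i=1$ for the others. Then $0\in P$.

Let $u_\alpha$ and $u_\beta$ be the contributions of the rows of $H_\alpha$ and $H_\beta$ to the linear relation of the circuit. We have $u_\alpha+u_\beta\in\mathrm{RS}(\bar A(0))$, and therefore

$$u_\alpha\in\mathrm{RS}(\bar A(0);H_\alpha)\cap\mathrm{RS}(\bar A(0);H_\beta).$$

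If $u_\alpha$ belonged to $\mathrm{RS}(\bar A(0))$, the circuit would remain dependent after its rows from $H_\beta$ were deleted. This contradicts minimality. Thus (F) fails, and Lemma 2.3 contradicts (1).

(2) ⇒ (3): This is a classical property of matroids [11], and we include a proof. Suppose that a path exists, and take a shortest one. It has no chords. Let $Z$ be its set of nonbasic rows, which is nonempty. Any coefficients on $Z$ extend uniquely to a linear relation among $Z$ and the basic rows.

Require this relation to omit the basic rows interior to the path. Each such row has exactly two neighbors in $Z$, and omitting it fixes a nonzero ratio between their coefficients. The relations meeting this requirement form a one-dimensional space, so the support of a nonzero one is a circuit. The support contains all of $Z$. It also contains any basic endpoint of the path, since such an endpoint has exactly one neighbor in $Z$. The circuit thus contains both endpoints, contrary to (2).

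(3) ⇒ (4): Put into the $\alpha$-group every component of $\Gamma$ that meets $H_\alpha$, and put the other components into the $\beta$-group. By (3), the latter group contains $H_\beta$. In the quotient space each group is spanned by its own basic rows, so the ranks of the groups add up to the rank of the whole family. Adding $2\operatorname{rank}A^E$ to both sides gives (3.4).

(4) ⇒ (1): Call the matrices on the left of (3.4) $M_\alpha$ and $M_\beta$. The identity says that $\mathrm{RS}(M_\alpha)\cap\mathrm{RS}(M_\beta)=\mathrm{RS}(A^E)$. Equivalently,

$$\mathrm{NS}(A^E)=\mathrm{NS}(M_\alpha)+\mathrm{NS}(M_\beta).$$

For $x,y\in P$, write $y-x=d_\alpha+d_\beta$ accordingly. The point $x+d_\alpha$ agrees with $x$ on the rows of $A^E$ and $A^I_\alpha$, and with $y$ on those of $A^I_\beta$. Hence $d_\alpha\in S_\alpha(x)$, and similarly $d_\beta\in S_\beta(x)$. So (3.1) holds, and Theorems 3.1 and 3.2 apply. □

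*Remark 3.4.* The reduced row echelon form of the transpose of $(A^E;A^I;H_\alpha;H_\beta)$ displays $\Gamma$. One Gaussian elimination and a graph search therefore decide the criterion.

*Remark 3.5.* The hypothesis of [19, Corollary 4.3] says that no circuit contains *any* row of $H_\alpha$ or $H_\beta$. Theorem 3.3 forbids only circuits that meet *both*. The earlier hypothesis makes $(H_\alpha;H_\beta)$ surjective on $\mathrm{NS}(A)$, which is why it excludes bounded linking variables.

## 4. HOC with any number of decompositions

With three decompositions, HOC can fail even when it has no false fixed point.

*Example 4.1.* Let $P$ be the convex hull of $0$, $(1,0,1)$, $(1,1,0)$ and $(0,1,1)$. Let $H_jx=x_j$ for $j=1,2,3$, and let $f(x)=x_1+x_2+x_3$. Some coordinate is constant along each edge, so (F) holds. Each slice $x_j=1$ is an edge on which $f=2$. Thus

$$(1,0,1)\to(1,1,0)\to(0,1,1)\to(1,0,1)\to\cdots$$

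is a cyclic run, although $f^*=0$.

Here the solution $x^*=0$ satisfies $x^*-x^0\notin\sum_jS_j(x^{j-1})$. So (F) does not supply the splitting along a sweep that is assumed in [1]. The next lemma measures the error caused by testing the decompositions at different points.

**Lemma 4.2.** *Assume* (F), *and put $M=k\kappa/\theta$. Let $x,y,z_1,\dots,z_k\in P$, and suppose that $w_j\cdot d\ge0$ for all $d\in S_j(z_j)$. Then, for every vector $w$,*

$$w\cdot(x-y)\le M\Big(\|x-y\|\max_j\|w-w_j\|+\max_j\big(\|w_j\|\,\|z_j-x\|\big)\Big).$$

**Proof:** Write $\theta(y-x)=\sum_jd_j$ with $d_j\in S_j(x)$ and $\sum_j\|d_j\|\le\kappa\theta\|y-x\|$. Choose $d'_j\in S_j(z_j)$ with $\|d'_j-d_j\|\le\kappa\|z_j-x\|$. Since $w_j\cdot d'_j\ge0$,

$$\theta\,w\cdot(x-y)\le\sum_j(w_j-w)\cdot d_j+\sum_jw_j\cdot(d'_j-d_j).$$

Apply the Cauchy–Schwarz inequality and divide by $\theta$. □

Strict convexity and proximal terms are the usual remedies for cycling [8, 13]. Under (F), both work on any polyhedron.

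**Theorem 4.3.** *For any number of decompositions, each of the following is equivalent to* (F).

1. *For every strictly convex objective, every run converges to the solution.*
2. *For every objective and every $\rho>0$, if $\frac\rho2\|x-x^{t-1}\|^2$ is added to $f$ in* (2.1), *then every accumulation point of the resulting iteration solves* (1.1).

**Proof:** The constant run of Lemma 2.3 proves necessity in both cases. Assume (F). We first show that $\|x^t-x^{t-1}\|\to0$. In case (2), this follows by summing the inequalities $\frac\rho2\|x^t-x^{t-1}\|^2\le f(x^{t-1})-f(x^t)$.

In case (1), $X^*$ is a single point, so the sublevel sets of $f$ on $P$ are compact [20, Corollary 8.7.1]. Suppose that $x^{t-1}\to u$ and $x^t\to v\ne u$ along a subsequence. Then $f(u)=f(v)$. The midpoint of $x^{t-1}$ and $x^t$ is feasible in (2.1), so $f((u+v)/2)\ge f(v)$. This contradicts strict convexity.

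Now let $x^t\to\bar x$ along a subsequence, and put $\rho=0$ in case (1). For each $j$, choose $s\in\{t+1,\dots,t+\tau\}$ with $j(s)=j$, and put

$$z_j=x^s,\qquad w_j=\nabla f(x^s)+\rho(x^s-x^{s-1}).$$

Then $z_j\to\bar x$ and $w_j\to\nabla f(\bar x)$. Lemma 4.2 with $x=\bar x$ and $w=\nabla f(\bar x)$ gives $\nabla f(\bar x)\cdot(\bar x-y)\le0$ for all $y\in P$. Hence $\bar x\in X^*$. In case (1), compactness and uniqueness imply that the whole run converges. □

A rate requires a further idea. The last term in Lemma 4.2 contains a gradient norm, which need not tend to zero at a constrained optimum. We remove this difficulty by changing the linear part of $f$ in a way that preserves the remainder of the run.

**Theorem 4.4.** *Assume* (F). *There is a constant $C$, depending only on the constraints and the $H_j$, with the following property. Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient on $\mathbb R^n$, and let $x^*$ solve* (1.1). *Put $Q=L/\mu$ and $N=\lceil C\tau Q\rceil$. Then every run satisfies*

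$$\|x^t-x^*\|^2\le CQ\;2^{-\lfloor t/(N\tau)\rfloor}\,\|x^0-x^*\|^2\qquad(t\ge0). \tag{4.1}$$

*For two decompositions, $C$ can be chosen independently of the right-hand side. If* (F) *fails, no such bound holds.*

**Proof:** The last assertion follows from Lemma 2.3. Define

$$q(x)=f(x)-f(x^*)-\nabla f(x^*)\cdot(x-x^*),\qquad E_t=\sup_{s\ge t}q(x^s).$$

The numbers $E_t$ are finite because $q\le f-f^*$ on $P$. Any function $g$ that differs from $f$ by an affine function satisfies the standard inequality [18, Section 2.1]

$$g(u)-g(v)-\nabla g(v)\cdot(u-v)\ge\max\Big\{\frac\mu2\|u-v\|^2,\ \frac1{2L}\|\nabla g(u)-\nabla g(v)\|^2\Big\}. \tag{4.2}$$

In particular, for $s\ge t$,

$$\|x^s-x^*\|\le\sqrt{2E_t/\mu},\qquad\|\nabla q(x^s)\|\le\sqrt{2LE_t}. \tag{4.3}$$

*Step 1: replacing the linear part.* The cones $T(x)$ and $T(x)\cap V_j$ belong to a finite family determined by the matrices. Fix a finite set of unit generators for each cone in this family. For a fixed $t$, impose the following conditions on a vector $\ell$:

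- $\ell\cdot r\ge0$ for each generator $r$ of $T(x^*)$;
- $\ell\cdot r\ge-\nabla q(x^s)\cdot r$ for each $s>t$ and each generator $r$ of $T(x^s)\cap V_{j(s)}$.

The vector $\nabla f(x^*)$ satisfies them all. For each generator that occurs, replace its lower bounds by their supremum. This gives an equivalent finite system whose right-hand sides are at most $\sqrt{2LE_t}$. Only finitely many coefficient matrices can arise. Hoffman's bound, applied at the origin, therefore gives a solution with

$$\|\ell\|\le\eta\sqrt{2LE_t},$$

where $\eta$ depends only on $A^I$, $A^E$ and the $H_j$.

Put $g(x)=q(x)+\ell\cdot(x-x^*)$ and $g_s=g(x^s)$. The first group of conditions gives $g\ge q$ on $P$. The second says that, for $s>t$, the point $x^s$ also solves (2.1) with $g$ in place of $f$. Thus $g_s$ is nonincreasing for $s\ge t$, and

$$\|\nabla g(x^s)\|\le(1+\eta)\sqrt{2LE_t}\qquad(s\ge t). \tag{4.4}$$

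*Step 2: progress in one sweep.* Let $s\ge t$ and $\delta=g_s-g_{s+\tau}$. For $i>t$ we have $\nabla g(x^i)\cdot(x^{i-1}-x^i)\ge0$. Apply (4.2) to successive iterates, sum, and use the Cauchy–Schwarz inequality. For $s<s'\le s+\tau$ this gives

$$\|x^{s'}-x^s\|\le\sqrt{2\tau\delta/\mu},\qquad\|\nabla g(x^{s'})-\nabla g(x^s)\|\le\sqrt{2\tau L\delta}.$$

Apply Lemma 4.2 with $x=x^s$, $y=x^*$ and $w=\nabla g(x^s)$. For $z_j$ take an iterate produced by the $j$-th decomposition during this sweep, and let $w_j=\nabla g(z_j)$. By (4.3) and (4.4),

$$g_s\le\nabla g(x^s)\cdot(x^s-x^*)\le2M(2+\eta)\sqrt{\tau QE_t\delta}.$$

With $C=8M^2(2+\eta)^2$ and $B=C\tau QE_t/2$, this reads $g_s^2\le B(g_s-g_{s+\tau})$.

*Step 3: contraction.* If $g_{s+\tau}>0$, the last inequality implies $1/g_{s+\tau}-1/g_s\ge1/B$. Hence $g_{t+N\tau}\le B/N\le E_t/2$. Since $q(x^s)\le g_s$ and $g_s$ is nonincreasing, we obtain

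$$E_{t+N\tau}\le E_t/2\qquad\text{for every }t.$$

Finally, take $t=0$ in Step 1 and put $r_0=\|x^0-x^*\|$. Then

$$E_0\le g_0\le\tfrac12Lr_0^2+\eta r_0\sqrt{2LE_0}\le\tfrac12Lr_0^2+\tfrac12E_0+\eta^2Lr_0^2.$$

So $E_0\le(1+2\eta^2)Lr_0^2$. Since $2(1+2\eta^2)\le C$, the bound (4.1) follows from (4.3). For two decompositions, Theorem 3.1 allows $\theta=1$, so $C$ depends only on the matrices. □

## 5. Computational aspects

### 5.1. Cost of checking the conditions

The polynomial test of Theorem 3.3 concerns two decompositions and all right-hand sides. The next theorem shows what happens when either feature is dropped. Its first part uses a subset sum reduction of the kind known from degeneracy testing [3].

**Theorem 5.1.** *For rational data, both of the following problems are coNP-complete.*

1. *Decide whether* (F) *holds for a given right-hand side, even for two decompositions with one linking variable each.*
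2. *Decide whether* (F) *holds for all feasible right-hand sides, when $k$ is part of the input.*

**Proof:** An active set that violates the row space identity certifies failure. In (1), linear programming verifies that it is the active set of a feasible point. In (2), every set of inequality rows is an active set for some right-hand side. Both problems therefore lie in coNP. We reduce from the NP-complete subset sum and Hamiltonian cycle problems [6].

(1) Given positive integers $a_1,\dots,a_m$ and an integer $b$ with $0\le b\le\sum_ia_i$, let

$$P=\{(x,y_\alpha,y_\beta): x\in[0,1]^m,\ |y_\alpha|,|y_\beta|\le\tfrac14,\ a\cdot x+y_\alpha+y_\beta=b\},$$

with linking variables $y_\alpha$ and $y_\beta$. Consider a point at which $0<x_i<1$ for some $i$, and a vector $d$ in the null space of the active rows. Let $d'$ change $y_\alpha$ by the same amount as $d$, compensating in $x_i$ alone. Then $d'\in V_\beta$ and $d-d'\in V_\alpha$, and both lie in that null space. So (F) can fail only at a point with $x\in\{0,1\}^m$. At such a point $|a\cdot x-b|\le\frac12$, and hence $a\cdot x=b$.

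Conversely, suppose that $x\in\{0,1\}^m$ and $a\cdot x=b$. The null space at $(x,0,0)$ is the line through $(0,1,-1)$, which lies in neither $V_\alpha$ nor $V_\beta$. Thus (F) fails exactly when the subset sum instance is solvable.

(2) Let $A^E$ be the node–arc incidence matrix of an arbitrarily oriented graph, and let $A^I=-I$. Mark the edges $1,\dots,k$, and let $H_jx=x_j$. The possible spaces $\mathrm{NS}(\bar A(x))$ are the spaces of circulations supported on a given edge set. Each is spanned by signed vectors of simple cycles, and it is a line when the edge set is one cycle. Hence (F) holds for all right-hand sides exactly when no simple cycle contains all the marked edges.

Given a graph on $k\ge3$ vertices, replace each vertex $v$ by a marked edge $v'v''$. Replace each edge $uv$ by the four edges between $\{u',u''\}$ and $\{v',v''\}$. A cycle through all the marked edges exists exactly when the original graph is Hamiltonian. □

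### 5.2. Illustrative examples

*Bounded variables.* Consider the constraints

$$x_1+x_2\le c_1,\qquad x_2+x_3+x_4=c_2,\qquad x_4+x_5\le c_3,$$

with upper and lower bounds on $x_1,x_2,x_4,x_5$. Take $x_2$ as the $\alpha$-linking variable and $x_4$ as the $\beta$-linking variable. The feasible set is bounded, so the test of [19] fails. Assign the inequalities in $x_1,x_2$ to $\alpha$ and the others to $\beta$. Then (3.4) reads $3+3=1+5$, and Theorem 3.2 applies for all feasible right-hand sides.

Now add the bound $x_3\ge0$. Its row forms a circuit with $H_\alpha$ and $H_\beta$, so the guarantee is lost. To see the failure, let $c_2=0$ and let the other inequalities be slack at the origin. For $f(x)=\frac12\|x-(0,1,0,0,0)\|^2$, HOC stays at the origin, although $(0,1,0,-1,0)$ is a feasible descent direction.

*Dependence on the right-hand side.* Let $P$ be defined by

$$0\le x_1\le\min\{1,x_3\},\qquad0\le x_2\le\min\{1,3-x_3\},$$

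with $H_\alpha x=x_1$ and $H_\beta x=x_2$. The rows of $x_1-x_3\le0$ and $x_2+x_3\le3$ form a circuit with $H_\alpha$ and $H_\beta$. These two constraints are never active together, and deleting either one leaves a system that satisfies (3.4). Thus (F) holds for this right-hand side, although it fails for some others.

*Sharpness of the rates.* Let $P=[-1,1]^2$, $H_\alpha x=x_1$, $H_\beta x=x_2$, and

$$f(x)=\tfrac12(x_1^2+x_2^2)-\gamma x_1x_2,\qquad0<\gamma<1.$$

Starting from $(1,1)$, the iterate $x^t$ has coordinates $\gamma^{t-1}$ and $\gamma^t$ in some order. Hence $\Delta_t=\frac12(1-\gamma^2)\gamma^{2t-2}$. For a given $t\ge2$, the choice $\gamma^2=1-1/t$ gives $\Delta_t\ge1/(2et)$ with $L\le2$. So Theorem 3.2(2) is sharp up to an absolute constant. The choice $\gamma=(Q-1)/(Q+1)$ shows that the linear dependence of $N$ on $Q$ in Theorem 4.4 cannot be improved.

## 6. Conclusion

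For two decompositions of a linearly constrained convex problem, the identity (3.4) determines exactly when the matrices alone guarantee optimal accumulation points. Like the earlier sufficient condition, it is checked by Gaussian elimination. For a given feasible set the face condition takes its place, and yields the rates proved above under the stated smoothness and convexity assumptions.

We have not settled the complexity of testing all right-hand sides for a fixed number $k\ge3$ of decompositions. With an arbitrary matrix $A^E$ in the proof of Theorem 5.1(2), the case $k=3$ includes deciding whether three given columns lie in a common circuit. Geelen, Gerards and Whittle [7] expect that problem to be solvable in polynomial time.
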